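# A CRITICAL HÖLDER EXPONENT FOR THE MAXIMAL ELEMENTS OF THE WEIR-MOND MULTIOBJECTIVE DUAL

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka proved that six duals of a convex multiobjective problem have the same maximal elements under a Slater condition, and they asked when the Wolfe and Weir-Mond duals can be added to this list. We study how far the Weir-Mond dual can depart from those six. For $m\ge2$ objectives and $k\ge1$ constraints, the answer is governed by the number $\gamma^*=(2m-1-k)/(2m-3+k)$.

Let $0<\gamma\le1$, with $\gamma>\gamma^*$ or $\gamma=1$. Then the graph of every strictly decreasing $C^{1,\gamma}$ function on an $(m-1)$-dimensional cube is the set of maximal elements of the Weir-Mond dual of a convex problem, while the six duals of that problem have a single maximal element. For $k\ge2m$, Lipschitz continuity is enough.

For $0<\gamma<\gamma^*$ we give a strictly decreasing $C^{1,\gamma}$ graph no open piece of which consists of maximal elements. This holds for all convex problems with a Slater point, continuous constraints, and lower semicontinuous objectives with bounded joint level sets.

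*Keywords:* Weir-Mond duality; Sets of maximal elements; Convex multiobjective optimization; Hölder regularity

*Mathematics Subject Classification:* 49N15, 90C25, 90C29, 26B25

## 1 Preliminaries

We consider the multiobjective problem

$$(P)\quad \underset{x\in\mathcal A}{\text{v-min}}\ f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in-K\}.$$

Here $f=(f_1,\dots,f_m)^T$, $m\ge2$, has proper components $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the function $g$ maps $\mathbb R^n$ to $\mathbb R^k$, and $K\subseteq\mathbb R^k$ is a closed convex cone with nonempty interior and dual cone $K^*$. Inequalities between vectors are componentwise, $e$ is a vector of ones, and $|\cdot|$ is the Euclidean norm. The set of maximal elements of $S\subseteq\mathbb R^m$ is denoted by $vmax\,S$.

We use four assumptions, of which the first three are those of Boţ and Wanka [1].

- $(A_f)$ The $f_i$ are convex and $\bigcap_i ri(dom f_i)\ne\emptyset$.
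- $(A_g)$ The function $g$ is convex relative to $K$.
- $(A_{CQ})$ Some $x'\in\bigcap_i ri(dom f_i)$ satisfies $g(x')\in-int K$.
- $(A_c)$ The $f_i$ are lower semicontinuous, $g$ is continuous, and $\{x:f(x)\le y\}$ is bounded for each $y\in\mathbb R^m$.

A problem satisfying all four will be called *regular*.

The Weir-Mond dual (cf. [2], [3]) maximizes $f(x)$ over the set $\mathcal B_{WM}$ of triples $(x,q,\lambda)$ with

$$\lambda\in int\,\mathbb R^m_+,\quad e^T\lambda=1,\quad q\in K^*,\quad q^Tg(x)\ge0,\quad 0\in\partial(\lambda^Tf)(x)+\partial(q^Tg)(x).$$

Its image set is denoted by $D_{WM}$. For convex data, the last condition says that $x$ minimizes $\lambda^Tf+q^Tg$. The normalization of $\lambda$ has no influence on $D_{WM}$.

Under $(A_f)$, $(A_g)$ and $(A_{CQ})$, relation (3.8) of [1] states that six duals, among them Jahn's dual [4], have the common set of maximal elements $vmax\,D_P$, where

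$$D_P=\Big\{y:\ \lambda^Ty\le\inf_{x\in\mathcal A}\lambda^Tf(x)\text{ for some }\lambda\in int\,\mathbb R^m_+\Big\}.$$

These maximal elements lie on the boundary of the convex set $(f(\mathcal A)\cap\mathbb R^m)+\mathbb R^m_+$. In [1] it is also shown that $D_{WM}\subseteq D_P$, and an example without lower semicontinuity gives $vmax\,D_P\not\subseteq vmax\,D_{WM}$. Remark 6.7 there asks for conditions under which these two sets and the corresponding set for the Wolfe dual coincide. Further duals of these types are studied in [5], [6] and [7]. We know of no earlier description of the shapes that $vmax\,D_{WM}$ can take.

Put $d=m-1$ and $\Omega=[-1,0]^d$. A *front* is the graph $\Gamma\subseteq\mathbb R^m$ of a function $\beta:\Omega\to\mathbb R$ with $\beta(0)=0$ that is strictly decreasing, i.e. $\beta(z)>\beta(z')$ whenever $z\le z'$ and $z\ne z'$. The choice of the cube and of $\beta(0)$ is only a normalization. A front is *of class* $\gamma\in(0,1]$ if $\beta\in C^{1,\gamma}$, and *of class* $0$ if $\beta$ is Lipschitz. We set

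$$\gamma^*=\gamma^*(m,k)=\frac{2m-1-k}{2m-3+k}.$$

The first values are as follows.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $m=2$ | $1$ | $1/3$ | $0$ | $<0$ | $<0$ | $<0$ |
| $m=3$ | $1$ | $3/5$ | $1/3$ | $1/7$ | $0$ | $<0$ |

We shall use that $\gamma-\gamma^*$ has the same sign as

$$\tfrac12(k-1)(1+\gamma)-d(1-\gamma).\tag{1.1}$$

In Section 2 we show that every front of class $\gamma>\gamma^*$, or of class $1$, equals $vmax\,D_{WM}$ for a regular problem with $vmax\,D_P=\{0\}$. In Sections 3 and 4 we show that, for regular problems, the exponent $\gamma^*$ cannot be lowered when it is positive, whatever $n$ and $K$ are.

Several ideas in the proofs are classical. The coding by digits in Section 2 goes back to Whitney's example [8]. Section 3 uses the penalization argument of Ekeland [9] and the parametrization of monotone relations due to Minty [10]. The results on singular points of convex functions in [11] and on critical values of differences of convex functions in [12] suggested the approach, but are not used.

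Besides the sum rule for subdifferentials, we need the Lagrange multiplier theorem: a convex problem with a cone constraint, a finite optimal value and a Slater point has a multiplier (cf. [13, Section 8.3]).

## 2 Fronts which are sets of maximal elements

The following proposition stores part of the information about a point of $\Omega$ in a slope $p$, and the rest in $k-1$ additional variables.

**PROPOSITION 2.1** *Let $\gamma\in[0,1]$, with $\gamma>\gamma^*$ or $\gamma=1$. There are bounded families $\chi_z\ge0$, $p_z\in\mathbb R^d$, $v_z\in\mathbb R^{k-1}$, indexed by $z\in\Omega$ and vanishing at $z=0$, and a constant $C_0$, such that for all $z,z'\in\Omega$*

$$\chi_{z'}-\chi_z-p_z^T(z'-z)+|v_{z'}-v_z|^2\ge|z'-z|^{1+\gamma},\tag{2.1}$$

$$|v_z|^2\le C_0|z|.\tag{2.2}$$

*Proof* For $\gamma=1$ take $\chi_z=|z|^2$, $p_z=2z$ and $v_z=0$. Let now $\gamma<1$, so that $k\ge2$. After changing the signs of $z$ and $p_z$, we may work on $[0,1]^d$.

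For an integer $B\ge2$ put

$$\theta=B^{-\gamma},\quad \rho=B^{-(1+\gamma)/2},\quad Q=\lceil16d\theta B\rceil,\quad S=\lceil Q^{d/(k-1)}\rceil.$$

Since (1.1) is positive, we can fix $B$ so large that $S\rho\le1/2$ and, if $\gamma>0$, also $\theta\le1/2$. Choose $\kappa:\mathbb Z^d\to\{0,\dots,S-1\}^{k-1}$ with $\kappa(0)=0$ such that $\kappa(b)=\kappa(b')$ exactly when $b\equiv b'\pmod Q$.

For each $z$ fix an expansion $z=\sum_{i\ge1}B^{-i}b_i$ with $b_i\in\{0,\dots,B-1\}^d$, and let

$$v_z=\sum_i\rho^i\kappa(b_i).$$

If $\gamma=0$, let $\chi_z=0$ and $p_z=0$. Otherwise let

$$p_z=\sum_i\theta^ib_i,\qquad \chi_z=\sum_i\theta^ib_i^T\Big(\tfrac12B^{-i}b_i+\sum_{l>i}B^{-l}b_l\Big).$$

For every sequence of digits, these two sums lie in $[0,2\theta B]^d$ and $[0,2d\theta B]$, respectively.

Suppose that the expansions of $z$ and $z'$ first differ at place $i$. Put $\delta=b_i'-b_i$ and $D=\chi_{z'}-\chi_z-p_z^T(z'-z)$. For $\gamma>0$, let $\hat z,\hat p,\hat\chi$ be the sums formed from the shifted sequence $b_{i+1},b_{i+2},\dots$, and define $\hat z',\hat\chi'$ likewise. The contributions of the common digits cancel, and we obtain

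$$D=\rho^{2i}\Big(\tfrac12|\delta|^2+\delta^T\hat z'+\hat\chi'-\hat\chi-\hat p^T(\delta+\hat z'-\hat z)\Big)\ge\rho^{2i}|\delta|\Big(\tfrac12|\delta|-7d\theta B\Big).$$

There are two cases.

- If $\delta\equiv0\pmod Q$, then $\gamma>0$ and $|\delta|\ge Q$. Hence $D\ge\rho^{2i}$.
- Otherwise $|v_{z'}-v_z|\ge\rho^i(1-S\rho)\ge\rho^i/2$, and $D\ge-C\rho^{2i}$ for a constant $C$.

In both cases $|z'-z|^{1+\gamma}\le(\sqrt d\,B)^{1+\gamma}\rho^{2i}$. Thus (2.1) holds after multiplying $\chi$ and $p$ by a large constant, and then $v$ by another large constant.

Finally, if the first nonzero digit of $z$ is at place $i$, then $|v_z|^2=O(\rho^{2i})$ and $\rho^{2i}\le B^{-i}\le|z|$. This gives (2.2). □

**THEOREM 2.2** *Let $\gamma\in[0,1]$, with $\gamma>\gamma^*(m,k)$ or $\gamma=1$, and let $\Gamma$ be a front of class $\gamma$. There is a regular problem with $K=\mathbb R^k_+$ and $n=m+k$ such that*

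$$vmax\,D_{WM}=\Gamma,\qquad vmax\,D_P=\{0\}.$$

*Its objectives are linear functions restricted to a box, and all its constraints but one are linear.*

*Proof* There are $C>0$ and a bounded family $\xi_\zeta\in\mathbb R^d$ such that

$$\beta(\zeta)+\xi_\zeta^T(z-\zeta)\le\beta(z)+C|z-\zeta|^{1+\gamma},\qquad z,\zeta\in\Omega.\tag{2.3}$$

Indeed, take $\xi_\zeta=\nabla\beta(\zeta)$ if $\gamma>0$ and $\xi_\zeta=0$ if $\gamma=0$. For $(z,w,v)\in\mathbb R^d\times\mathbb R\times\mathbb R^{k-1}$ define

$$\begin{aligned}
\ell_\zeta(z,v)&=\chi_\zeta+p_\zeta^T(z-\zeta)+2v_\zeta^Tv-|v_\zeta|^2,\\
\psi(z,v)&=\sup_{\zeta\in\Omega}\big\{\ell_\zeta(z,v)+|z-\zeta|^{1+\gamma}\big\},\\
A_\zeta(z,w,v)&=C\ell_\zeta(z,v)+\beta(\zeta)+\xi_\zeta^T(z-\zeta)-w,\\
H(z,w,v)&=\max\Big\{C\psi(z,v),\ \sup_{\zeta\in\Omega}A_\zeta(z,w,v)\Big\}.
\end{aligned}$$

The function $H$ is finite and convex. It is nonnegative because $\ell_0=0$. By (2.3),

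$$H(z,w,v)=C\psi(z,v)\quad\text{if } z\in\Omega,\ w\ge\beta(z).\tag{2.4}$$

By (2.1), $\psi(\zeta,v_\zeta)=\ell_\zeta(\zeta,v_\zeta)$. Hence

$$H=A_\zeta=C(\chi_\zeta+|v_\zeta|^2)\quad\text{at }(\zeta,\beta(\zeta),v_\zeta).\tag{2.5}$$

Take $V>\sup_\zeta|v_\zeta|$, and let $x=(z,w,v,s)$ range over

$$X=\Omega\times[0,\beta(-e)]\times[-V,V]^{k-1}\times[0,1].$$

Choose $\eta>0$ so small that $\eta H$ is $\frac12$-Lipschitz on $X$ and, for all $\zeta$,

$$\eta|Cp_\zeta+\xi_\zeta|\le\tfrac12,\qquad 2\eta C|v_\zeta|\le1,\qquad \eta CC_0\le1.$$

We set $f(x)=(z,w)+se$ on $X$, with all $f_i=+\infty$ outside $X$, and

$$g(x)=\Big(v,\ -e^Tz-e^Tv+\eta H(z,w,v)-\tfrac s4\Big).$$

For $z=0$, $w=0$, $s=1$ and $v$ a small negative multiple of $e$, all components of $g$ are negative. The same is true at nearby interior points of $X$, so the problem is regular.

A feasible $x\in X$ satisfies $-e^Tz\le s/4$, and therefore $f(x)\ge0$. Also $f(0)=0$ and $g(0)=0$. Thus $D_P$ consists of $0$ and the vectors with a negative component, and $vmax\,D_P=\{0\}$.

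We show next that $\Gamma\subseteq D_{WM}$. For $\zeta\in\Omega$ take

$$x_\zeta=(\zeta,\beta(\zeta),v_\zeta,0),\quad \lambda=\big(e-\eta(Cp_\zeta+\xi_\zeta),\ \eta\big),\quad q=(e-2\eta Cv_\zeta,\ 1).$$

Then $\lambda\in int\,\mathbb R^m_+$, $e^T\lambda>1/4$ and $q\ge0$. On $X$ we have

$$\lambda^Tf+q^Tg=\eta(H-A_\zeta)+\big(e^T\lambda-\tfrac14\big)s+\text{const}.$$

By (2.5), $x_\zeta$ minimizes this function. By (2.2) and (2.5),

$$q^Tg(x_\zeta)=-e^T\zeta+\eta C(\chi_\zeta-|v_\zeta|^2)\ge0.$$

Hence $(\zeta,\beta(\zeta))\in D_{WM}$.

Conversely, let $(x,q,\lambda)\in\mathcal B_{WM}$. Then $w\le\beta(z)$, since otherwise (2.4) shows that lowering $w$ decreases $\lambda^Tf+q^Tg$. Suppose that $s>0$. Minimality with respect to $s$ gives $e^T\lambda\le q_k/4$. The function $\lambda^Tf+q^Tg$ is then strictly decreasing in each $z_i$, so $z=0$ and $w=0$. Its value at $x$ is consequently at least $s\,e^T\lambda>0$, whereas its value at $0$ is $0$. This contradiction shows that $s=0$. We have proved

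$$\Gamma\subseteq D_{WM}\subseteq\{(z,w):z\in\Omega,\ w\le\beta(z)\}.$$

Since $\beta$ is strictly decreasing, $vmax\,D_{WM}=\Gamma$. □

*Example 2.1* Let $m=2$. With one constraint, $vmax\,D_{WM}$ can be the strictly concave arc $w=1-(z+1)^2$, $-1\le z\le0$. With four constraints it can be any strictly decreasing Lipschitz graph over this interval. In both cases the primal problem has only one efficient value.

*Remark 2.1* All problems in Theorem 2.2 have the upper image $\mathbb R^m_+$. Hence no condition on the upper image alone that is satisfied by $\mathbb R^m_+$ can ensure the coincidence asked for in [1, Remark 6.7].

## 3 Some properties of the admissible elements

In this section the problem is regular. The set

$$G=\{(y,u)\in\mathbb R^m\times\mathbb R^k:\ f(x)\le y,\ u-g(x)\in K\text{ for some }x\}$$

is then closed and convex. We call $(y,u,\lambda,q)$ a *stationary quadruple* with *weight* $\lambda$ if

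$$\lambda\in int\,\mathbb R^m_+,\qquad q\in K^*,\qquad q^Tu\ge0,$$

and $(y,u)$ minimizes $\lambda^Ty+q^Tu$ on $G$. The pair $(\lambda,q)$ may be multiplied by any positive number.

If $x$ corresponds to such a pair $(y,u)$ in the definition of $G$, minimality forces $f(x)=y$ and $q^Tg(x)=q^Tu$. Therefore $D_{WM}$ is the set of first components of stationary quadruples.

We shall use two bounds. First, $u$ may be replaced by $g(x)$, which is bounded when $y$ is bounded. Second, $q$ is bounded when $y$ and $\lambda$ are bounded. The latter follows from $\lambda^Tf(x')+q^Tg(x')\ge\lambda^Ty$, because $q^Tg(x')\le-c|q|$ on $K^*$ for some $c>0$.

For $\lambda\in int\,\mathbb R^m_+$ and $q\in K^*$ put

$$\varphi_{\lambda,q}(y,u)=\lambda^Ty+\max\{q^Tu,0\}.$$

Replacing $u$ by $g(x)$ does not increase this function. So it attains its infimum on $G$ whenever a minimizing sequence has bounded $y$-components. The same holds after adding a continuous function of $y$.

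**PROPOSITION 3.1**

*(a) If $(y,u,\lambda,q)$ is stationary, then $(y,u)$ minimizes $\varphi_{\lambda,q}$ on $G$.*

*(b) If $(y,u)$ minimizes $\varphi_{\lambda,q}$ on $G$, then $(y,u,\lambda,\theta q)$ is stationary for some $\theta\in[0,1]$, with $\theta=1$ if $q^Tu>0$.*

*(c) Let $\lambda\ge2\sigma e$ with $\sigma>0$. If $(y,u)\in G$ and $\varphi_{\lambda,q}(y,u)\le\inf_G\varphi_{\lambda,q}+\delta$, then some $\tilde y\in D_{WM}$ satisfies $|\tilde y-y|\le\delta/\sigma$.*

*Proof*

(a) The function $\varphi_{\lambda,q}$ majorizes the linear function given by $(\lambda,q)$ and agrees with it at $(y,u)$.

(b) A minimizer of a finite convex function on $G$ also minimizes, on $G$, the linear function given by one of the subgradients at that point. Here the subgradients are the vectors $(\lambda,\theta q)$ with $\theta\in[0,1]$ and $\theta q^Tu=\max\{q^Tu,0\}$.

(c) The function $\varphi_{\lambda,q}(y',u')+\sigma|y'-y|$ has a minimizer $(\tilde y,\tilde u)$ on $G$, and $\sigma|\tilde y-y|\le\delta$. The argument of (b) gives a stationary quadruple at $\tilde y$ whose weight differs from $\lambda$ by at most $\sigma$ in norm. □

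**PROPOSITION 3.2** *Let $(y,u,\lambda,q)$ and $(y',u',\lambda,q')$ be stationary quadruples with the same weight $\lambda\ge2\sigma e$, $\sigma>0$. Put $\omega=u-q$ and $\omega'=u'-q'$.*

*(a) It holds $|\omega-\omega'|\ge\max\{|u-u'|,|q-q'|\}$.*

*(b) Every point of the segment $[y,y']$ is within distance $|\omega-\omega'|^2/\sigma$ of a point of $D_{WM}$.*

*Proof* Let $b=-(q-q')^T(u-u')$. Adding the two minimality inequalities gives $b\ge0$. Moreover,

$$|\omega-\omega'|^2=|u-u'|^2+|q-q'|^2+2b,$$

which proves (a).

For (b), form the convex combinations $y_s,u_s,q_s$ with coefficients $1-s$ and $s$. Then

$$q_s^Tu_s=(1-s)q^Tu+sq'^Tu'+s(1-s)b\ge0.$$

On $G$, the function $\varphi_{\lambda,q_s}$ is at least $\lambda^Ty_s+(1-s)q^Tu+sq'^Tu'$. Its value at $(y_s,u_s)$ exceeds this number by $s(1-s)b\le|\omega-\omega'|^2$. Now apply Proposition 3.1 (c). □

## 4 A front which is not a set of maximal elements

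Let $0<\gamma<\gamma^*$; in particular $\gamma<1$. Put $R_i=2^{-i!}$, $L=1+2\pi\sum_iR_i^\gamma$, and consider the function of Weierstrass type

$$\beta(z)=-Le^Tz+\sum_{i\ge1}R_i^{1+\gamma}\sum_{l=1}^d\Big(\cos\frac{2\pi z_l}{R_i}-1\Big).\tag{4.1}$$

All its partial derivatives are at most $-1$. Since $R_{i+1}\le R_i/2$, we have

$$\sum_iR_i^\gamma\min\{1,t/R_i\}=O(t^\gamma).$$

Thus $\beta\in C^{1,\gamma}$, and its graph $\Gamma$ over $\Omega$ is a front of class $\gamma$.

Let $\beta_i$ be obtained from (4.1) by omitting the terms of index $i$ and higher. The points of $R_i\mathbb Z^d$ will be called *peaks of level* $i$.

**PROPOSITION 4.1** *It holds $\sup\|\nabla^2\beta_i\|=o(R_i^{\gamma-1})$. Moreover, the following statements are true for all large $i$.*

*(a) At a peak $\zeta$ of level $i$, the functions $\beta$ and $\beta_i$ have the same value and gradient, and*

$$\beta(z)\le\beta(\zeta)+\nabla\beta(\zeta)^T(z-\zeta)-R_i^{\gamma-1}|z-\zeta|^2\quad\text{for }|z-\zeta|\le R_i/2.\tag{4.2}$$

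*(b) The function $\beta_i$ is convex on each axis-parallel cube with side $R_{i-1}/3$ and centre in $R_{i-1}(\mathbb Z^d+e/2)$.*

*Proof* The first assertion follows from $\sum_{j<i}R_j^{\gamma-1}=o(R_i^{\gamma-1})$.

(a) The omitted terms are nonpositive and vanish at $\zeta$ together with their gradients. Since $\cos2\pi t-1\le-8t^2$ for $|t|\le1/2$, the term of index $i$ is at most $-8R_i^{\gamma-1}|z-\zeta|^2$. Taylor's formula for $\beta_i$ gives (4.2).

(b) On such a cube, the Hessian of the term of index $i-1$ is at least $2\pi^2R_{i-1}^{\gamma-1}$ times the identity. This dominates the Hessian of the preceding terms. □

**THEOREM 4.2** *Let $0<\gamma<\gamma^*(m,k)$, and let $\Gamma$ be the front of class $\gamma$ given by (4.1). For every regular problem with $m$ objectives and a cone $K\subseteq\mathbb R^k$, in any number of variables, the set $vmax\,D_{WM}$ contains no nonempty relatively open subset of $\Gamma$.*

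*Proof* Suppose that $vmax\,D_{WM}$ contains the graph of $\beta$ over an open ball $U_0\subseteq\Omega$. Then

$$\text{no element of }D_{WM}\text{ is}\ \ge(z,w),\quad\text{if }z\in U_0\text{ and }w>\beta(z).\tag{4.3}$$

We shall attach to many peaks disjoint subsets of a fixed bounded set in $\mathbb R^m\times\mathbb R^k$, and show that their total volume is unbounded as the level increases.

*Step 1. Uniform bounds.* The sets

$$Y=\{y:(y,u)\in G\text{ for some }u\},\qquad Y_0=\{y:(y,0)\in G\}$$

are closed, convex and stable under addition of $\mathbb R^m_+$. We have $D_{WM}\subseteq Y\setminus int\,Y_0$.

If the boundary of $Y$ or of $Y_0$ contained an open piece of $\Gamma$, then $\beta$ would be convex on a ball, contrary to (4.2). Hence there is a closed ball $U\subseteq U_0$ over which the graph has a compact neighbourhood $W\subseteq int\,Y\setminus Y_0$.

Consider stationary quadruples with $y\in W$, with $u$ in a fixed bounded set, and with weight in a fixed compact subset of $int\,\mathbb R^m_+$. For these,

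$$|u|\text{ and }|q|\text{ are bounded away from }0.\tag{4.4}$$

Indeed, a limit with $u=0$ would have $y\in Y_0$, and a limit with $q=0$ would have $y\notin int\,Y$.

For $j\ge1$, let $U_j$ be the set of $z\in U$ for which $(z,\beta(z))$ has a stationary quadruple with $e^T\lambda=1$ and $\lambda\ge e/j$. These sets cover $U$, and they are closed by the bounds of Section 3. By Baire's theorem, we may shrink $U$ so that $U\subseteq U_j$ for one fixed $j$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the peak, on its level, or on the parameter $M$ introduced in Step 3.

*Step 2. A weight transversal to the normal of $\Gamma$.* Let $\zeta\in int\,U$ be a peak of large level. Put $y_\zeta=(\zeta,\beta(\zeta))$ and $\nu=(-\nabla\beta(\zeta),1)$. We claim that $y_\zeta$ has a stationary quadruple with

$$e^T\lambda=1,\qquad \lambda\ge\frac e{2j},\qquad |\lambda-\lambda_m\nu|\ge c.\tag{4.5}$$

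Start with a quadruple $(y_\zeta,u,\lambda,q)$ provided by $\zeta\in U_j$. Here $q\neq0$. The set

$$Y_q=\{y:\ f(x)\le y,\ q^Tg(x)\le q^Tu\text{ for some }x\}$$

is closed and convex, and $\lambda$ is an inner normal to it at $y_\zeta$. Since $q^Tg(x')<0\le q^Tu$, the multiplier theorem applies to the single constraint defining $Y_q$. It shows that every strictly positive inner normal at a point of $Y_q$ is the weight of a stationary quadruple at that point.

Suppose that all nonzero inner normals at $y_\zeta$ were strictly positive. By compactness of the unit sphere, the same would hold at all nearby boundary points, and these points would belong to $D_{WM}$. If $y$ is near $y_\zeta$ and $\lambda^T(y-y_\zeta)=0$, then $y+te$ is a boundary point of $Y_q$ for some $t\in[0,|y-y_\zeta|]$. By (4.3), this hyperplane would lie on or below $\Gamma$ near $y_\zeta$, contrary to (4.2).

So there is an inner normal $\mu\ge0$ with $e^T\mu=1$ and with a zero component. The weights $\lambda$ and $(\lambda+\mu)/2$ are both at least $e/(2j)$, and their distance is at least $1/(2j)$. As $\nu\ge e$ is bounded, the map $a\mapsto a-a_m\nu$ is uniformly bounded below on the subspace $e^Ta=0$. One of the two weights therefore satisfies (4.5).

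*Step 3. Weights for which the minimizers stay near a peak.* Let $M$ be a large constant, to be fixed in Step 5, and let $i$ be large depending on $M$. Put

$$R=R_i,\qquad r=R/M,\qquad \varepsilon=R^\gamma/M,\qquad h=\varepsilon r.$$

Choose a cube in $int\,U$ as in Proposition 4.1 (b). Let $\Pi$ be the set of peaks of level $i$ in the concentric cube of side $R_{i-1}/4$. Then

$$|\Pi|\ge c(R_{i-1}/R)^d.\tag{4.6}$$

Fix $\zeta\in\Pi$. For $y=(z,w)$ write

$$T(y)=\nu^T(y-y_\zeta),\qquad V(y)=T(y)+\varepsilon|z-\zeta|,\qquad N(y)=|T(y)|+\varepsilon|z-\zeta|.$$

The function $V$ is Lipschitz with constant $L_0=1+\sup|\nu|$. By (4.2), (4.3) and the inequality $rt\le r^2+t^2$,

$$V(y)\le h\quad\text{for }y=(z,w)\in D_{WM},\ |z-\zeta|\le R/2.\tag{4.7}$$

Let $(y_0,u_0,\lambda,q)$ be any stationary quadruple with $\lambda\ge2\sigma e$ and $N(y_0)\le C_0h$, and assume $M\ge16(C_0+1)$. Put $\tau=\sigma/(4L_0+4)$ and

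$$\Lambda(\lambda)=\{\lambda-t(\nu+\xi):\ \tau\le t\le2\tau,\ \xi\in\mathbb R^d\times\{0\},\ |\xi|\le\varepsilon/4\}.$$

This set is convex, has volume at least $c\varepsilon^d$, and consists of vectors $\ge\sigma e$. We claim that

$$\varphi_{\lambda',q}(y,u)-\varphi_{\lambda',q}(y_0,u_0)\ge cN(y)-Ch\quad\text{for }\lambda'\in\Lambda(\lambda),\ (y,u)\in G.\tag{4.8}$$

In this step the constants may also depend on $\sigma$ and $C_0$.

To prove the claim, put

$$E=\varphi_{\lambda,q}(y,u)-\varphi_{\lambda,q}(y_0,u_0)\ge0,\qquad \Delta=y-y_0,\qquad a=|z-z_0|.$$

Let $s\in(0,1]$ be maximal with $s(a+E/\sigma)\le R/8$. By convexity and Proposition 3.1, some $\tilde y\in D_{WM}$ is within distance $sE/\sigma$ of $y_0+s\Delta$. Relation (4.7) applies to $\tilde y$ and gives

$$s(\nu^T\Delta+\varepsilon a)\le(C_0+1)h+L_0sE/\sigma.$$

Now use $1/s\le1+8(a+E/\sigma)/R$ and $h/R=\varepsilon/M$. We obtain

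$$J:=\nu^T\Delta+\tfrac12\varepsilon a\le(C_0+1)h+(L_0+1)E/\sigma.$$

Hence $E\ge4\tau\max\{J,0\}-Ch$. The left side of (4.8) equals $E-t(\nu+\xi)^T\Delta$, which is at least

$$4\tau\max\{J,0\}-tJ+\tfrac14t\varepsilon a-Ch\ \ge\ \tau\big(|J|+\tfrac14\varepsilon a\big)-Ch.$$

Since $N(y)\le C_0h+6(|J|+\varepsilon a/4)$, the claim follows. In particular, $\varphi_{\lambda',q}$ attains its minimum on $G$, and every minimizer satisfies $N(y)\le Ch$.

*Step 4. The set attached to a peak.* For a constant $C_*$, let $O_\zeta$ be the set of all $(\mu,\omega)\in\mathbb R^m\times\mathbb R^k$ for which some stationary quadruple $(y,u,\mu,q)$ satisfies

$$N(y)\le C_*h,\qquad e/C_*\le\mu\le C_*e,\qquad |u|\le C_*,\qquad |u-q-\omega|\le\sqrt h.$$

These sets are compact and lie in a bounded set independent of $i$ and $\zeta$. We prove that, for a suitable $C_*$ independent of $M$,

$$vol(O_\zeta)\ge c\,\varepsilon^dh^{(k-1)/2}.\tag{4.9}$$

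We use the following elementary fact. Let $I\subseteq\mathbb R$ be bounded and measurable, and let $\omega:I\to\mathbb R^k$ satisfy $|\omega(t)-\omega(t')|\ge c|t-t'|$. Then

$$\text{the }\sqrt h\text{-neighbourhood of }\omega(I)\text{ has volume at least }c'|I|h^{(k-1)/2}.\tag{4.10}$$

To see this, take a maximal $\sqrt h$-separated subset of $I$ and place disjoint balls of radius comparable to $\sqrt h$ around the image points.

Start from a quadruple $(y_\zeta,u,\lambda,q)$ satisfying (4.5), and let $\lambda'\in\Lambda(\lambda)$. Choose a minimizer $(y_1,u_1)$ of $\varphi_{\lambda',q}$ of the form $(f(x),g(x))$. By Step 3, Proposition 3.1 (b) and (4.4), we have $c\le|u_1|\le C$. For $s\in[0,1]$ put

$$F(s)=\inf\{\lambda'^Ty:\ (y,su_1)\in G\}.$$

For $s<1$ this problem has a Slater point, obtained by combining $(f(x'),g(x'))$ with $(y_1,u_1)$. Every feasible $y$ satisfies

$$\lambda'^T(y-y_1)\ge\varphi_{\lambda',q}(y,su_1)-\varphi_{\lambda',q}(y_1,u_1)\ge\max\{0,\ cN(y)-Ch\}.$$

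Consequently the infimum is attained at some $y_s$, and

$$F(s)\le F(1)+h\quad\text{implies}\quad N(y_s)\le C_1h\tag{4.11}$$

for a constant $C_1$. The function $F$ is finite, convex and minimal at $1$. It is therefore nonincreasing, and continuous on $(0,1]$.

For $0<s<1$ let $q_s$ be a multiplier for this problem. Comparison with $(y_1,u_1)$ gives

$$(1-s)q_s^Tu_1\ge F(s)-F(1)\ge0.\tag{4.12}$$

Thus $(y_s,su_1,\lambda',q_s)$ is stationary. Put $\eta=\varepsilon/C_2$, where the constant $C_2\ge2$ will be chosen in the second of the following two cases.

*Case 1: $F(1-\eta)\le F(1)+h$ for every $\lambda'\in\Lambda(\lambda)$.* Let $\mu=t\lambda'$ with $t\in[1,2]$. The quadruples $(y_s,su_1,\mu,tq_s)$, $1-\eta\le s<1$, are stationary and satisfy $N(y_s)\le C_1h$. By Proposition 3.2 (a) and (4.10), the fibre of $O_\zeta$ over $\mu$ has volume at least $c\eta h^{(k-1)/2}$.

The set of these $\mu$ is convex. It contains the points

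$$\lambda-\tau\nu,\qquad \lambda-2\tau\nu,\qquad 2(\lambda-\tau\nu),$$

and a disc of radius $\tau\varepsilon/4$ around the first of them, parallel to $\mathbb R^d\times\{0\}$. In this disc choose $d-1$ mutually orthogonal radii that are orthogonal to $\lambda-\lambda_m\nu$. Together with the three points they span a simplex of volume at least $c|\lambda-\lambda_m\nu|\varepsilon^{d-1}$. Now (4.5) and Fubini's theorem give (4.9).

*Case 2: $F(1-\eta)>F(1)+h$ for some $\lambda'\in\Lambda(\lambda)$.* Choose $s\in(1-\eta,1)$ with $F(s)=F(1)+h$, and denote the corresponding quadruple by $(\bar y,\bar u,\bar\lambda,\bar q)$. By (4.11), (4.12) and (4.4),

$$N(\bar y)\le C_1h,\qquad \bar q^T\bar u\ge\frac h{2\eta}=\frac{C_2r}2,\qquad |\bar q|\ge c.$$

Apply Step 3 to this quadruple. For every $\lambda''\in\Lambda(\bar\lambda)$, the function $\varphi_{\lambda'',\bar q}$ has a minimizer $(y,u)$ with $|u|\le C$ and $N(y)\le Ch$. In particular $|y-\bar y|\le Cr$. These constants do not depend on $C_2$. Hence we can fix $C_2$ so large that

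$$\bar q^Tu\ge\bar q^T\bar u-\bar\lambda^T(y-\bar y)>0.$$

By Proposition 3.1 (b), $(y,u,t\lambda'',t\bar q)$ is then stationary for every $t\in[1,2]$.

For $\mu\in\mathbb R^m$ let $I(\mu)=\{t\in[1,2]:\mu/t\in\Lambda(\bar\lambda)\}$. By Proposition 3.2 (a) and (4.10), the fibre of $O_\zeta$ over $\mu$ has volume at least $c|I(\mu)|h^{(k-1)/2}$. Moreover,

$$\int|I(\mu)|\,d\mu=vol(\Lambda(\bar\lambda))\int_1^2t^m\,dt\ge c\varepsilon^d.$$

So (4.9) holds in this case too. Step 3 has been applied only twice in succession, so one constant $C_*$, independent of $M$, covers all the quadruples used.

*Step 5. The sets $O_\zeta$ are pairwise disjoint.* Suppose that $O_\zeta\cap O_{\zeta'}\ne\emptyset$ for distinct $\zeta,\zeta'\in\Pi$. Let $y$ and $y'=(z',w')$ be the first components of the two corresponding quadruples, and let $T'$ be the function $T$ associated with $\zeta'$. By Proposition 3.2 (b), every point of $[y,y']$ is within distance $8C_*h$ of a point of $D_{WM}$.

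We have $T(y)\ge-C_*h$. Since $\beta_i$ is convex on our cube, Proposition 4.1 also gives, for large $i$,

$$T(y')\ge w'-\beta_i(z')\ge T'(y')-o(R^{\gamma-1})(C_*r)^2\ge-(C_*+1)h.$$

Thus $T\ge-(C_*+1)h$ on the whole segment. As $|\zeta-\zeta'|\ge R$, for $M\ge4C_*$ the segment contains a point $y''=(z'',w'')$ with $|z''-\zeta|=R/4$. Applying (4.7) to a point of $D_{WM}$ near $y''$, we find

$$\Big(\frac M4-C_*-1\Big)h\le V(y'')\le(1+8L_0C_*)h.$$

This is false for large $M$. We fix such an $M$, large enough also for the two applications of Step 3.

*Step 6. Comparison of volumes.* The disjoint sets $O_\zeta$, $\zeta\in\Pi$, lie in a fixed bounded set. By (4.6), (4.9) and $R_{i-1}=R_i^{1/i}$, the numbers

$$R_i^{\,d/i\,+\,(k-1)(1+\gamma)/2\,-\,d(1-\gamma)}$$

must be bounded as $i\to\infty$. But the exponent tends to (1.1), which is negative because $\gamma<\gamma^*$. This is a contradiction. □

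*Remark 4.1* Theorems 2.2 and 4.2 can be read as bounds on the number of constraints. For $0<\gamma<1$ put

$$k_0=1+2(m-1)\frac{1-\gamma}{1+\gamma}.$$

Consider the least $k$ for which every front of class $\gamma$ is the set $vmax\,D_{WM}$ of a regular problem. It equals $\lceil k_0\rceil$ if $k_0$ is not an integer, and it is $k_0$ or $k_0+1$ otherwise.

*Remark 4.2* Lower semicontinuity cannot be omitted from Theorem 4.2. Let $\Gamma$ be any compact front, and put $\phi(y)=\sum_i\exp(-y_i)-b$, with $b>0$ so small that $\phi\ge0$ on $\Gamma$. Take a bounded open box $B\supseteq\Gamma$ on which $\phi$ also takes negative values, and a number $b'>\sup_B\phi$. Since $\phi$ is strictly convex, the set

$$X=\{(y,u):y\in B,\ \phi(y)<u<b'\}\cup\{(y,\phi(y)):y\in\Gamma\}$$

is convex. Let $f(y,u)=y$ on $X$, with all $f_i=+\infty$ elsewhere, and let $g(y,u)=u$ and $K=\mathbb R_+$. A nonzero linear function can attain its minimum on $X$ only at a point $(y,\phi(y))$ with $y\in\Gamma$. Each of these points is obtained with $\lambda=-\nabla\phi(y)$ and $q=1$. So $D_{WM}=\Gamma$ with a single constraint, and all the other requirements for regularity are fulfilled.

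*Remark 4.3* For $k=1$, Theorem 2.2 includes the critical class $\gamma=\gamma^*=1$. For $2\le k\le2m-1$, our results do not decide whether every front of class exactly $\gamma^*$ occurs.
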